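# Expressive Power of Property Graph Constraints over Monotone Query Languages with Nested Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumbrava, Francis, Marsault and Sailly compared PG-Keys with graph functional dependencies (GFD) and graph generating dependencies (GGD) over conjunctive queries and conjunctive regular path queries. They left richer query languages open. We extend their hierarchy to *every* language of monotone queries over vertices, edges and directed paths that contains the conjunctive queries and is closed under conjunction, projection and equality tests. We also allow any fixed number of nested negations on top of such a language. In each case GFD ⊊ PG-Keys ⊊ 2GGD ⊊ 3GGD ⊊ ⋯, where the index counts shared variables. One more level of negation is stronger than any number of shared variables, and unbounded negation makes all these classes equal.

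The same conclusions hold with two-way paths, under any path semantics and with path decomposition. There we assume that the base queries are monotone on edgeless graphs and invariant under renaming data values, apart from finitely many constants. Finally, for monotone queries with directed paths, simulating one fixed 2GGD on graphs of size at most $s$ requires $\Omega(s)$ PG-Keys. This is tight when all such queries are allowed.

## 1 Introduction

A constraint on a property graph has two ingredients: queries that select parts of the graph, and an assertion that relates their answers. GFD [3] assert equalities. GGD [4] assert that every answer to a source query extends to an answer to a target query. PG-Keys [2] assert that a key value exists, is unique, or identifies its owner. Each formalism can be used with many query languages, so a comparison between them may depend on that choice.

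Dumbrava, Francis, Marsault and Sailly [1] made the comparison for conjunctive queries (CQ) and conjunctive regular path queries (CRPQ). Write $n$GGD for the GGD whose two sides share at most $n$ variables. Their main theorems [1, Theorems 25 and 29] state that PG-Keys ⊊ GGD, and they find two shapes below PG-Keys:

- **(a)** GFD and 1GGD are incomparable, and both are strictly included in PG-Keys.
- **(b)** GFD ⊊ 1GGD = PG-Keys.

Shape (a) holds with equality predicates only, and shape (b) when inequality is added. They also show that the $n$GGD hierarchy is strict for these four languages.

Cypher and GQL go well beyond CRPQ. The conclusion of [1] notes that two-way navigation might collapse some fragments, that trail and shortest semantics invalidate properties used in the proofs, and that a decomposable path can carry many variables at once. We show that the hierarchy survives all these features, and any fixed number of nested negations.

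**Contributions.** All languages below contain CQ with equality and have the closure properties of Definition 1.

1. *A hierarchy that does not depend on the query syntax.* Take any language of monotone queries with directed paths, even non-computable ones, and add $d\ge0$ levels of NOT EXISTS. Then shape (a) or (b) holds, and PG-Keys ⊊ 2GGD ⊊ 3GGD ⊊ ⋯ (Theorem 15). The constraints that separate the levels are connected and use no data values.
2. *A complete comparison across negation depths.* Over such a language, the classes "$n$ shared variables and $d$ negations" are strictly ordered by $(d,n)$, lexicographically. With unbounded negation, GFD = PG-Keys = GGD (Corollary 16).
3. *The cost of simulation.* With monotone queries and directed paths, a single $(n+1)$GGD can require $\Omega(s)$ PG-Keys and $n$GGD on graphs of size at most $s$. This is tight when all such queries are allowed (Proposition 17).
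4. *Two-way paths.* The hierarchies of items 1 and 2 hold with arbitrary path features, if the base queries are generic in the data values and monotone on edgeless graphs (Theorem 19). For two-way CRPQ under walk semantics, the $n$GGD hierarchy is strict even with connected patterns and no data values (Proposition 18).

| Query language | Below PG-Keys | Above PG-Keys |
|---|---|---|
| One-way or two-way CRPQ with equality, under walk, trail or shortest semantics, with or without path decomposition; Datalog | (a) | strict |
| The same with inequality; all monotone queries with directed paths | (b) | strict |
| Any of these with $d\ge1$ nested negations | (b) | strict |
| Any of these with unbounded negation | all equal | all equal |

**Outline.** Section 2 fixes the framework. Section 3 defines negation depth and proves the central inexpressibility result. Sections 4 and 5 derive the hierarchies for directed and two-way paths. Section 6 reviews related work, and Section 7 concludes.

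## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $[\omega]$ for the set of positive integers.

### 2.1 Data Model

Graphs are the finite property graphs of [1]. Their vertices and directed edges are called *objects*, and $|G|$ is the number of objects of $G$. Each object $o$ has finitely many labels and properties, and $o.a$ denotes the value of its property $a$. Objects and values are drawn from countably infinite sets.

A *path* is a nonempty sequence of edges, each starting where the previous one ends. An edge is identified with a path of length one. The *elements* of a graph are its vertices and paths. Two-way paths appear only in Section 5.

A *homomorphism* $f:G\to G'$ maps vertices to vertices and edges to edges, respects sources and targets, and is such that $f(o)$ has exactly the labels and properties of $o$. It acts on paths edge by edge. An *embedding* is an injective homomorphism.

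### 2.2 Query Languages

A *query* of arity $r\ge0$ assigns to each graph $G$ a set $Q(G)$ of $r$-tuples of elements, invariantly under isomorphism. A homomorphism $f:G\to G'$ *preserves* $Q$ if $\bar a\in Q(G)$ implies $f(\bar a)\in Q(G')$. It *reflects* $Q$ if the converse holds. A query is *monotone* if every embedding preserves it.

The *equality predicates* are $x=y$, $x.a=y.b$ and $x.a=c$ for a constant $c$. The *inequality predicates* use $\ne$ instead. A predicate is false when one of its terms is undefined. We write $\mathrm{ex}(t)$ for $t=t$, and $\bot$ for an unsatisfiable set of equalities. Embeddings preserve and reflect all predicates.

**Definition 1.** A *query language* is a set of queries that contains CQ[=], the conjunctive queries with equality predicates of [1], and is closed under conjunction, projection, renaming of variables, and adding equality predicates. It *has inequality* if it is also closed under adding inequality predicates.

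**Definition 2.** For a language $\mathcal L$, let $\mathcal L^0=\mathcal L$. Let $\mathcal L^{d+1}$ be the least language that contains $\mathcal L^d$ and all queries $Q\wedge\neg Q'$, where $Q,Q'\in\mathcal L^d$ and the free variables of $Q'$ are among those of $Q$. Put $\mathcal L^\infty=\bigcup_d\mathcal L^d$ and $\mathrm{CQ}^d=\mathrm{CQ}[=]^d$.

### 2.3 Graph Constraint Languages

An *implication* $S\Rightarrow T$ is a pair of queries of the same arity, possibly zero. It holds in $G$ if $S(G)\subseteq T(G)$. Variables that are not shared have been projected away.

**Definition 3.** Fix a query language, from which $S$ and $T$ are taken.

- An *$n$GGD* is an implication of arity between $1$ and $n$. A *GGD* is an $n$GGD for some $n$.
- A *GFD* $S\Rightarrow C$ requires every answer to $S$ to satisfy a finite set $C$ of equality predicates.
- A *PG-Key* has the form $S(x)\Rightarrow\alpha(\bar\nu),T(x,\bar z)$, where $\bar\nu$ is a tuple of terms over $x,\bar z$. The *key values* of $o\in S(G)$ are the values of $\bar\nu$ on the tuples $(o,\bar c)\in T(G)$ where it is defined. The keyword $\alpha$ requires that every such $o$ has at least one key value (MANDATORY), that every such $o$ has at most one (SINGLETON), or that no two of them share one (EXCLUSIVE).

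Inequalities in the head of a GFD would add nothing. Indeed, $S\Rightarrow t\ne t'$ says that both terms are defined on $S$ and that $S\wedge t=t'\Rightarrow\bot$.

For classes of constraints, $\mathcal A\subseteq\mathcal B$ means that every finite set of $\mathcal A$-constraints is equivalent to a finite set of $\mathcal B$-constraints. We put the query language in brackets when it varies.

## 3 Negation Depth and First Results

### 3.1 Depth

We measure negation semantically, so that the lower bounds apply to any syntax.

**Definition 4.** Let $\mathcal K$ be a class of graphs. A query has *depth $0$ on $\mathcal K$* if all embeddings between graphs of $\mathcal K$ preserve it. A query $Q$ has *depth at most $d+1$ on $\mathcal K$* if there are finitely many *auxiliary* queries of depth at most $d$ on $\mathcal K$ with the following property: every embedding between graphs of $\mathcal K$ that preserves and reflects all of them preserves $Q$.

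**Lemma 5.** If all queries of $\mathcal L$ have depth $0$ on $\mathcal K$, then all queries of $\mathcal L^d$ have depth at most $d$ on $\mathcal K$.

*Proof.* If $Q$ and $Q'$ have depth at most $d$, then $Q$ and $Q\wedge\neg Q'$ have depth at most $d+1$, with auxiliary queries $Q,Q'$. The operations of Definition 1 do not increase depth: take the union of the auxiliary queries of the arguments. ∎

Union and positive recursion do not increase depth either. So stratified Datalog with $d$ levels of negation has depth at most $d$.

A graph is *layered* if it has no properties and its vertices can be given integer levels so that every edge goes from some level $i$ to level $i+1$. In such a graph no path repeats a vertex, and paths with the same endpoints have the same length. Hence walk, trail and shortest semantics coincide. In particular, CRPQ under shortest semantics have depth $0$ on layered graphs, although they are not monotone.

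### 3.2 The Separating Constraints

Fix $n,d\ge0$. All edges and edge atoms below have the label Edge. The variables $r$, $x_i$ and $z$ have the labels Top, Item and Hub respectively, and $p,p_i,q$ have the label Node. Define

$$\theta_0(p)=\exists q\,(p\to q),\qquad \theta_{e+1}(p)=\exists q\,\big(p\to q\wedge\neg\theta_e(q)\big).$$

Let $\varphi_{n,d}$ be the implication with shared variables $x_0,\dots,x_n$ given by

$$\exists r\bigwedge_{i=0}^n r\to x_i\quad\Longrightarrow\quad\exists z\,p_0\cdots p_n\bigwedge_{i=0}^n\big(x_i\to p_i\ \wedge\ z\to p_i\ \wedge\ \theta_d(p_i)\big).$$

It is an $(n+1)$GGD over $\mathrm{CQ}^d$. It has connected patterns, has no predicates, and shares only vertices.

**Trees.** Let $k$ be a positive integer or $\omega$. We define trees $N_e\subseteq P_e$, with vertices labelled Node and edges directed away from the root.

- $N_0$ is a single vertex, and $P_0$ is a root with one child.
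- The root of $N_{e+1}$ has $k$ children, each the root of a copy of $P_e$.
- $P_{e+1}$ is $N_{e+1}$ with $k$ further children of the root, each the root of a copy of $N_e$.

**Graphs.** The graph $G(k)$ consists of:

- one vertex $r$ labelled Top, and vertices $z_0,\dots,z_n$ labelled Hub;
- for each *colour* in $\{0,\dots,n,*\}$, $k$ vertices labelled Item, each with an edge from $r$;
- for each item $x$ and each $j\in\{0,\dots,n\}$, a fresh tree with root $p_{x,j}$, and edges $x\to p_{x,j}$ and $z_j\to p_{x,j}$. The tree is $N_d$ if $x$ has colour $j$, and $P_d$ otherwise.

Colours are not labels and serve only to describe the graph. The *block* of an item $x$ consists of $x$, its $n+1$ trees, and all edges entering these vertices. No edge leaves a block, so **every element meets at most one block**.

For $0\le j\le n$, let $H_j(k)$ be $G(k)$ without the blocks of colour $j$. The graphs $G(k)$ and $H_j(k)$ with $k$ finite are the *test graphs*. They are layered. The countable graphs $G(\omega)$ and $H_j(\omega)$ are used only in proofs.

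**Lemma 6.** For finite $k$, every $H_j(k)$ satisfies $\varphi_{n,d}$, and $G(k)$ violates it.

*Proof.* The truth of $\theta_e(p)$ depends only on the subtree below $p$. By induction, $\theta_e$ is true at the root of $P_e$ and false at the root of $N_e$. In $H_j(k)$, all trees attached to $z_j$ are copies of $P_d$, so $z=z_j$ works for every tuple of items. In $G(k)$, choose $x_i$ of colour $i$ for each $i$. Taking $z=z_j$ forces $p_j=p_{x_j,j}$, where $\theta_d$ fails. ∎

**Theorem 7.** No finite set of implications of arity at most $n$, between queries of depth at most $d$ on layered graphs, agrees with $\varphi_{n,d}$ on all test graphs.

### 3.3 Proof of Theorem 7

The proof has three steps. We show that queries of finite depth converge as $k$ grows. We identify embeddings that preserve the limits. We then construct such embeddings in both directions between $G(\omega)$ and $H_j(\omega)$.

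Let $X$ be one of $G,H_0,\dots,H_n$. Number the items of each colour by $[k]$, and do the same for each group of $k$ children in a tree. Each vertex then involves at most $d+1$ numbers: that of its item and those on the branch leading to it. A path involves only the numbers of its last vertex. We regard $X(k)$ as the subgraph of $X(\omega)$ on the vertices whose numbers lie in $[k]$. A permutation of $[k]$, applied to all numbers simultaneously, is an automorphism of $X(k')$ for every $k'\ge k$.

**Lemma 8.** Let $Q$ have finite depth on layered graphs. There is a threshold $k_0$ such that the inclusion $X(k)\subseteq X(k')$ preserves and reflects $Q$ whenever $k_0\le k\le k'<\omega$.

*Proof.* We use induction on the depth. Beyond some $k_1$, the inclusions preserve and reflect the auxiliary queries, if there are any. Hence they preserve $Q$.

Let $Q$ have arity $m$, and put $b=m(d+1)+1$. The graph $X(b)$ is finite and acyclic, so it has finitely many $m$-tuples of elements. For each of them, membership in $Q(X(k))$ is nondecreasing for $k\ge\max(b,k_1)$. Choose $k_0\ge\max(b,k_1)$ from which all these memberships are constant.

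Now let $k_0\le k\le k'$, and let $\bar a$ be an $m$-tuple in $X(k)$. Some permutation of $[k]$ moves $\bar a$ into $X(b)$. It is an automorphism of both $X(k)$ and $X(k')$, so the two graphs agree on whether $\bar a$ is an answer. ∎

Define $Q(X(\omega))$ as the set of tuples that belong to $Q(X(k))$ for all large $k$. For $k\ge k_0$, the set $Q(X(k))$ is the restriction of $Q(X(\omega))$ to $X(k)$.

**Definition 9.** Every embedding between countable graphs is a *$0$-embedding*. An embedding $f:A\to B$ is an *$(e+1)$-embedding* if, for every finite set $F$ of objects of $A$, there is an $e$-embedding $g:B\to A$ such that $g\circ f$ is the identity on $F$.

By induction on $e$, every $(e+1)$-embedding is an $e$-embedding, and so is every isomorphism.

**Lemma 10.** Let $X,Y\in\{G,H_0,\dots,H_n\}$. Every $e$-embedding $f:X(\omega)\to Y(\omega)$ preserves every query $Q$ of depth at most $e$ on layered graphs.

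*Proof.* We use induction on $e$. For $e=0$ there are no auxiliary queries. For $e>0$, let $Q'$ be an auxiliary query of $Q$. The map $f$ is an $(e-1)$-embedding, so it preserves $Q'$. It also reflects $Q'$. Indeed, if $f(\bar a)\in Q'(Y(\omega))$, take an $(e-1)$-embedding $g$ with $g(f(\bar a))=\bar a$. Since $g$ preserves $Q'$, we get $\bar a\in Q'(X(\omega))$.

Let $\bar a\in Q(X(\omega))$. Choose $k$, and then $k'$, beyond all thresholds of $Q$ and its auxiliary queries, so that $\bar a$ lies in $X(k)$ and $f(X(k))\subseteq Y(k')$. The restriction $f:X(k)\to Y(k')$ is an embedding of finite layered graphs that preserves and reflects the auxiliary queries. It therefore preserves $Q$, and $f(\bar a)\in Q(Y(k'))\subseteq Q(Y(\omega))$. ∎

**Lemma 11.** Take $k=\omega$.

1. Let $A$ and $B$ be obtained from the same graph $K$ by attaching fresh trees $A_u$ and $B_u$ respectively, by their roots, at some vertices $u$ of $K$. If each $f_u:A_u\to B_u$ is an $e$-embedding that maps root to root, then the union of the $f_u$ with the identity on $K$ is an $e$-embedding.
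2. The inclusion $N_e\subseteq P_e$ is an $e$-embedding.
3. For every finite set $F$ of objects of $H_j(\omega)$, some $d$-embedding $G(\omega)\to H_j(\omega)$ is the identity on $F$.
4. The inclusion $H_j(\omega)\subseteq G(\omega)$ is a $d$-embedding.

*Proof.* (1) The union is an embedding, which settles $e=0$. Let $e>0$ and let $F$ be finite. For each $u$, choose an $(e-1)$-embedding $g_u:B_u\to A_u$ that inverts $f_u$ on $F\cap A_u$ and on the root. By induction, the $g_u$ and the identity on $K$ form an $(e-1)$-embedding $B\to A$. It inverts the given map on $F$.

(2) The case $e=0$ is clear. Assume the claim for $e$, and let $F$ be a finite set of objects of $N_{e+1}$. Call a child of the root *used* if its subtree or its incoming edge meets $F$. The roots of $P_{e+1}$ and $N_{e+1}$ both have countably infinitely many unused children. So there is a bijection $\beta$ from the children of the former onto the children of the latter that fixes the used ones.

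Map the subtree at each child $u$ to the subtree at $\beta(u)$, which is a copy of $P_e$. Use the canonical isomorphism if the subtree at $u$ is $P_e$, and the $e$-embedding $N_e\subseteq P_e$ otherwise. Apply (1), where $K$ is the root with its children and the two copies of $K$ are identified by $\beta$. We obtain an $e$-embedding $P_{e+1}\to N_{e+1}$ that fixes $F$, as required.

(3) Choose a bijection $\beta$ from the items of $G(\omega)$ onto those of $H_j(\omega)$ as follows. It fixes all items with a colour other than $j$ and $*$, and the finitely many $*$-items whose blocks meet $F$. It maps the $j$-items and the remaining $*$-items onto the remaining $*$-items.

Extend $\beta$ by fixing $r$ and the hubs, and by sending $p_{x,i}$ to $p_{\beta(x),i}$. This is an isomorphism between the two graphs with every tree cut down to its root. The trees at $p_{x,i}$ and $p_{\beta(x),i}$ are canonically isomorphic, unless $x$ has colour $j$ and $i=j$. In that case they are $N_d$ and $P_d$ respectively. By (1) and (2), the map extends to a $d$-embedding that fixes $F$.

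(4) By (3), the inclusion is a $(d+1)$-embedding, and hence a $d$-embedding. ∎

*Proof of Theorem 7.* Suppose that $\Psi$ is such a set. By Lemma 6, every $H_j(k)$ satisfies $\Psi$. Take a finite $k$ beyond the thresholds of all queries in $\Psi$, for each of $G,H_0,\dots,H_n$.

Let $S\Rightarrow T$ belong to $\Psi$, and let $\bar a\in S(G(k))$. The tuple $\bar a$ meets at most $n$ blocks. It therefore misses some colour $j\in\{0,\dots,n\}$, and lies in $H_j(k)$.

Lemmas 10 and 11(3) carry $\bar a$ from $S(G(\omega))$ to $S(H_j(\omega))$. Hence $\bar a\in S(H_j(k))\subseteq T(H_j(k))$. Lemmas 10 and 11(4) then carry $\bar a$ from $T(H_j(\omega))$ to $T(G(\omega))$, so $\bar a\in T(G(k))$.

Thus $G(k)$ satisfies $\Psi$, although it violates $\varphi_{n,d}$. ∎

## 4 Queries with Directed Paths

### 4.1 Inclusions

The following translations come from [1, Sections 4.1 and 5]. We recall them to check that they need only Definition 1.

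**Proposition 12.** Over any query language, each PG-Key is equivalent to one 1GGD or one GFD. Moreover, 1GGD and GFD are included in PG-Keys, and PG-Keys ⊆ 2GGD. If the language has inequality, then GFD ⊆ 1GGD.

*Proof.* A MANDATORY key is equivalent to the 1GGD $S\Rightarrow\exists\bar z\,(T\wedge\mathrm{ex}(\bar\nu))$. Conversely, a 1GGD is a MANDATORY key with $\bar\nu=x$. SINGLETON and EXCLUSIVE keys are respectively equivalent to

$$S(x)\wedge T(x,\bar z)\wedge T(x,\bar z')\wedge\mathrm{ex}(\bar\nu)\wedge\mathrm{ex}(\bar\nu')\ \Rightarrow\ \bar\nu=\bar\nu',$$

$$S(x)\wedge S(x')\wedge T(x,\bar z)\wedge T(x',\bar z')\wedge\bar\nu=\bar\nu'\ \Rightarrow\ x=x',$$

where $\bar\nu'$ is $\bar\nu$ written in the variables of the second copy of $T$.

Split a GFD into one GFD per predicate, and project each source onto the variables of its predicate. Each part $S\Rightarrow t=t'$ is equivalent to the 2GGD $S\Rightarrow S\wedge t=t'$. Hence PG-Keys ⊆ 2GGD.

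If the predicate has one variable, this part is a 1GGD. Otherwise, let $t$ mention $x$ and let $t'$ mention $y$. The part is then equivalent to the three constraints

$$\exists y\,S\Rightarrow\exists y\,(S\wedge t=t'),\qquad \exists x\,S\Rightarrow\exists x\,(S\wedge\mathrm{ex}(t')),\qquad \exists y\,S\Rightarrow\mathrm{SINGLETON}(t'),S.$$

They say that each $x$ agrees with some partner $y$, that $t'$ is defined on every partner, and that all partners of $x$ agree with one another. With inequality, the third can be replaced by the 1GGD $\exists y\,(S\wedge t\ne t')\Rightarrow\exists y\,(S\wedge\bot)$. ∎

### 4.2 Separations

**Proposition 13.** Suppose that all queries of the language have depth at most $d$ on layered graphs. Then $\varphi_{0,d}$ is not expressible in GFD, $\varphi_{1,d}$ is not expressible in PG-Keys, and $\varphi_{n,d}$ is not expressible in $n$GGD for $n\ge1$.

*Proof.* A GFD $S\Rightarrow C$ is equivalent to the implication $\exists\bar x\,(S\wedge\neg C)\Rightarrow\mathrm{false}$, of arity zero. Its source has depth at most $d$, because embeddings reflect predicates. By Proposition 12, each PG-Key is therefore equivalent to an implication of arity at most one between queries of depth at most $d$. All three claims now follow from Theorem 7. ∎

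**Remark 14.** This covers shared path variables, which need care already for CRPQ. The proof of [1, Proposition 21] uses transitivity and treats the shared variable as a vertex or an edge. A 1GGD that shares a path of length two, and asks for an edge between its ends, distinguishes the two graphs used there. Proposition 13 establishes the separation in that case as well.

We can now state the main theorem.

**Theorem 15.** Let $d\ge0$. Let $\mathcal L$ be a query language with directed paths that contains $\mathrm{CQ}^d$ and whose queries all have depth at most $d$ on layered graphs. Over $\mathcal L$,

$$\text{GFD}\subsetneq\text{PG-Keys}\subsetneq2\text{GGD}\subsetneq3\text{GGD}\subsetneq\cdots\subsetneq\text{GGD},$$

and exactly one of the following holds.

- **(a)** GFD and 1GGD are incomparable, and both are strictly included in PG-Keys.
- **(b)** GFD ⊊ 1GGD = PG-Keys.

Case (b) holds if $\mathcal L$ has inequality. Case (a) holds if its queries are preserved by homomorphisms between edgeless graphs.

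*Proof.* Each $\varphi_{n,d}$ is an $(n+1)$GGD over $\mathcal L$. Propositions 12 and 13 thus give the displayed chain, and also 1GGD ⊈ GFD.

If GFD ⊆ 1GGD, then PG-Keys ⊆ 1GGD by Proposition 12, and (b) holds. This happens whenever $\mathcal L$ has inequality. Otherwise GFD and 1GGD are incomparable, so neither equals PG-Keys, and (a) holds.

For the last claim we adapt [1, Proposition 22]. Let $A$ consist of two isolated vertices labelled Node, without properties. The GFD saying that any two Node vertices are equal fails in $A$, but holds in each one-vertex subgraph $A_u$. Let $S\Rightarrow T$ be a 1GGD that holds in both $A_u$, and let $u\in S(A)$. The homomorphism $A\to A_u$ gives $u\in S(A_u)\subseteq T(A_u)$, and the inclusion $A_u\subseteq A$ gives $u\in T(A)$. So no set of 1GGD expresses this GFD. ∎

For $d=0$ and the four languages of [1], this gives [1, Theorems 13, 25 and 29]. By Lemma 5, it applies to $\mathcal L^d$ for every monotone language $\mathcal L$ and every $d$. It also determines how different depths compare.

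**Corollary 16.** Let all queries of $\mathcal L$ have depth $0$ on layered graphs. For $n,m\ge1$ and $d,e\ge0$,

$$n\text{GGD}[\mathcal L^d]\subseteq m\text{GGD}[\mathcal L^e]\iff d<e,\ \text{ or }\ d=e\text{ and }n\le m.$$

Case (b) holds over $\mathcal L^d$ for every $d\ge1$. Over $\mathcal L^\infty$, we have GFD = 1GGD = PG-Keys = GGD.

*Proof.* Let $d\ge1$ and $S\in\mathcal L^d$. Dropping the negated parts of $S$ gives a query $S_0\in\mathcal L$ with the same free variables that contains $S$. The query $S\wedge t\ne t'$ is obtained by conjoining $S$ with $S_0\wedge\neg(S_0\wedge t=t')$ and requiring both terms to be defined. So $\mathcal L^d$ has inequality.

A GGD $S\Rightarrow T$ is equivalent to the GFD $S\wedge\neg T\Rightarrow\bot$. With Theorem 15, this gives

$$\text{GGD}[\mathcal L^d]\subseteq\text{GFD}[\mathcal L^{d+1}]\subsetneq1\text{GGD}[\mathcal L^{d+1}]\qquad(d\ge0).$$

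Together with the hierarchy at each depth, the classes form a strictly increasing chain in lexicographic order. Taking the union over $d$ gives the last claim. ∎

### 4.3 The Cost of Simulation

A constraint that is inexpressible might still have a small equivalent on graphs of bounded size. For our constraints, nothing is asymptotically better than treating each size separately.

**Proposition 17.** Fix $n\ge1$, and allow all monotone queries with directed paths. The smallest set of PG-Keys and $n$GGD that agrees with $\varphi_{n,0}$ on all graphs with at most $s$ objects has $\Theta(s)$ members.

*Proof.* **Upper bound.** For $i\in[s]$, let $T_i(A)$ contain all vertices of $A$ if $|A|>i$, and none otherwise. Define $S_i$ in the same way, except that it also returns all vertices when $|A|=i$ and $A$ violates $\varphi_{n,0}$. Both queries are monotone, since an embedding between graphs of equal size is an isomorphism. The 1GGD $S_i\Rightarrow T_i$ rejects exactly the violating graphs of size $i$.

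**Lower bound.** Take $d=0$. Let $G'(k)$ be the subgraph of $G(k)$ that keeps all $k$ blocks of colour $*$ and only the first block of each other colour. Let $H'_j(k)$ omit the block of colour $j$ as well. The proof of Lemma 6 applies to these graphs. Let $M$ be the largest integer with $|G'(M+1)|\le s$, so that $M=\Theta(s)$.

Let $\Psi$ agree with $\varphi_{n,0}$ up to size $s$. As in Proposition 13, write each member as one implication of arity at most $n$ between monotone queries. For each $k$ with $n\le k\le M$, choose an implication $S\Rightarrow T$ in $\Psi$ and a tuple $\bar a$ at which it fails in $G'(k)$. By permuting the $*$-blocks, we may assume that $\bar a$ lies in $G'(n)$. The number of such tuples is a constant $c_n$.

Suppose that $k<k'$ yield the same implication and the same tuple. Choose $j\in\{0,\dots,n\}$ such that $\bar a$ misses the block of colour $j$. Sending this block into the new $*$-block embeds $G'(k)$ into $H'_j(k+1)$ and fixes $\bar a$. Hence

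$$\bar a\in S(H'_j(k+1))\subseteq T(H'_j(k+1))\subseteq T(G'(k')),$$

a contradiction. Therefore $c_n|\Psi|\ge M-n+1$. ∎

## 5 Queries with Two-Way Paths

We now let the elements of a graph include *two-way paths*, which may traverse edges in either direction. All definitions and Proposition 12 carry over. The proof of Theorem 7 does not, since a two-way path can visit many blocks. We give two reductions to that theorem.

First consider C2RPQ, that is, CRPQ whose regular expressions may use inverse labels, under walk semantics.

**Proposition 18.** Over C2RPQ[=] or C2RPQ[=,≠], the constraint $\varphi_{m,0}$ is expressible in $n$GGD if and only if $m+1\le2n$. The upper bound uses connected patterns, and the lower bound holds on graphs without properties. In particular, $\varphi_{2n,0}$ separates $(n+1)$GGD from $n$GGD.

*Proof.* Group $x_0,\dots,x_m$ into pairs, with at most one variable left over. For each pair, add to both sides a path variable joining its members, with expression $\mathrm{Edge}^{-1}\cdot\mathrm{Edge}$. Such a path exists through $r$ whenever the source holds, and it determines its endpoints. Sharing only these paths and the leftover variable gives an equivalent constraint of arity $\lceil(m+1)/2\rceil$.

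Conversely, let $S\Rightarrow T$ be an $n$GGD. The *type* of a tuple records which entries are vertices, which entries are equal, and which regular expressions of $S$ and $T$ each path entry matches. There are finitely many types. The *ends* of a tuple are the list of its vertex entries and of the endpoints of its path entries. This list has length at most $2n$.

Let $\bar a$ and $\bar b$ have the same type and the same ends in a graph without properties. On path entries, $a_i\mapsto b_i$ is a finite partial injection that preserves endpoints and matched expressions. It extends to a permutation of all paths with the same property. This permutation sends matches to matches, so $S$ and $T$ do not distinguish $\bar a$ from $\bar b$.

For a type $\tau$, let $S_\tau$ return the ends of the answers to $S$ of type $\tau$, and define $T_\tau$ likewise. On graphs without properties, $S\Rightarrow T$ is then equivalent to the set of all $S_\tau\Rightarrow T_\tau$. These queries return only vertices. They are monotone, because embeddings preserve matches and types. If $2n\le m$, Theorem 7 shows that finitely many such implications cannot express $\varphi_{m,0}$. ∎

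For arbitrary monotone queries, a shared two-way path is much more powerful, because its length acts as a counter. Let $\mathcal C$ be any class of graphs closed under isomorphism. Let $T(A)$ contain the two-way paths of length less than $|A|$. Let $S(A)$ also contain those of length exactly $|A|$ when $A\notin\mathcal C$. Both queries are monotone, and the single 1GGD $S\Rightarrow T$ defines $\mathcal C$ among graphs with at least one edge. A general separation must therefore use edgeless graphs.

Call $Q$ *generic* if there is a finite set of values, its *constants*, such that $Q(\sigma A)=Q(A)$ for every graph $A$ and every permutation $\sigma$ of values that fixes the constants. Here $\sigma A$ is $A$ with its property values renamed by $\sigma$. *Generic depth* is defined as in Definition 4, with the query and, recursively, all auxiliary queries required to be generic.

**Theorem 19.** Let $\mathcal L$ be a query language, possibly with two-way paths, that contains $\mathrm{CQ}^d$ and whose queries have generic depth at most $d$ on edgeless graphs. Then all conclusions of Theorem 15 hold over $\mathcal L$. If $d=0$, so do those of Corollary 16.

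*Proof.* In $\varphi_{n,d}$, replace each edge atom $u\to v$ by a fresh, existentially quantified vertex variable $w$ labelled Edge, with predicates $w.\mathrm{src}=u.\mathrm{id}$ and $w.\mathrm{tgt}=v.\mathrm{id}$. The result $\varphi'_{n,d}$ is an $(n+1)$GGD over $\mathrm{CQ}^d$. Suppose that it is equivalent to a finite set $\Psi$ of implications of arity at most $n$, between queries of generic depth at most $d$ on edgeless graphs.

Let $D$ be the finite set of constants of these queries and, recursively, of their auxiliary queries. Fix an injection $c$ from objects to values outside $D$. For a graph $A$, let $A^\flat$ be the edgeless graph whose vertices are the objects of $A$, with the same labels and only the following properties:

- a vertex $u$ of $A$ has $\mathrm{id}=c(u)$;
- an edge of $A$ from $u$ to $v$ has $\mathrm{src}=c(u)$ and $\mathrm{tgt}=c(v)$.

A test graph $A$ satisfies $\varphi_{n,d}$ exactly when $A^\flat$ satisfies $\varphi'_{n,d}$. For each query $Q$ involved, put $Q^\flat(A)=Q(A^\flat)$. This is a set of tuples of vertices and edges of $A$.

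Let $f:A\to B$ be an embedding. The finite partial injection $c(u)\mapsto c(f(u))$ extends to a permutation $\sigma$ of values that fixes $D$. Then $f$ is also an embedding $\sigma A^\flat\to B^\flat$, and $Q(\sigma A^\flat)=Q^\flat(A)$. Thus the first embedding preserves, or reflects, $Q^\flat$ exactly when the second does so for $Q$. It follows that $Q^\flat$ is invariant under isomorphism. By induction, its depth on layered graphs is at most the generic depth of $Q$ on edgeless graphs.

The implications $S^\flat\Rightarrow T^\flat$, for $S\Rightarrow T$ in $\Psi$, now agree with $\varphi_{n,d}$ on all test graphs. This contradicts Theorem 7.

The proofs of Proposition 13, Theorem 15 and Corollary 16 therefore apply with $\varphi'_{n,d}$ in place of $\varphi_{n,d}$. The operations used there and in Lemma 5 preserve genericity. ∎

On an edgeless graph, a C2RPQ[=,≠] query that has a path variable has no match, and every other query is conjunctive. This is so whatever the path semantics, and also when paths can be decomposed into subpaths. Theorem 19 thus covers all the path features raised in [1, Section 7], separately or together.

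## 6 Related Work

The closest work is that of Dumbrava et al. [1]. The framework, the classes $n$GGD and the translations of Proposition 12 are theirs. So is the idea that few shared variables must miss one of several special vertices [1, Theorem 13]. Their separations transform individual CRPQ matches. Ours use only the behaviour of queries under embeddings, which is what allows arbitrary monotone queries and nested negation. Marsault and Meyer [5] study monotonicity as a property of path semantics. Ciszewski et al. [6] study PG-Schema validation, and set PG-Keys aside because they depend on the host query language.

Hierarchies of negation and quantifier alternation are classical. They are known for first-order queries [7], stratified programs [8], and transitive closure and infinitary logics [9]. Rosen [10] and He [11] give finer first-order hierarchies, and Sankaran [12] bounds the number of leading quantifiers in a related preservation problem. These results concern specific logics. Bounds for quantifier prefixes do not transfer to our setting, since on finite structures even the monotone first-order properties lie in no fixed prefix class [13]. Theorem 7 controls the number of shared variables and the negation depth together, with arbitrary monotone operations at every level.

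Several tools are borrowed. The trees $P_e$ and $N_e$ are variants of the game trees of [7, 8]. Definition 9 is modelled on Keisler's sandwiches [14]. The symmetric families behind Lemma 8 are FI-graphs in the sense of Ramos and White [15]. Counting alternations along a chain, as in Proposition 17, goes back to Markov [16].

## 7 Conclusion and Perspectives

Under the hypotheses of Theorems 15 and 19, enriching the query language never lets PG-Keys express all GGD over that language, or even all those with two shared variables. Unbounded negation closes the gap.

**Connectedness.** Dumbrava et al. expect PG-Keys and GGD to be incomparable when patterns must be connected. For CRPQ this holds, even with shared paths. The connected constraint $\varphi_{1,0}$ is not expressible in PG-Keys. Conversely, connected GGD are preserved by disjoint unions, since every source match lies in one part and targets are monotone. Their example $x\Rightarrow\mathrm{EXCLUSIVE}(x.a)$ is not preserved by disjoint unions.

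**Underlying query language.** Theorem 15 places no restriction on tests of data values, and Theorem 19 places none on path features. Neither covers a language that both shares two-way paths and compares values by order or arithmetic. That case remains open.

**Size of simulations.** Proposition 17 determines the cost of simulation at depth $0$. We do not know the exact growth rate at positive depth.
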